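# One Spectrum, a Third Resolution: Calibration–Compute Scaling in Autoregressive Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a predictor lose if nobody tells it where to attend? The data–memory law of Yang and Li (2026) is attained by an attention head whose route is taught by calibration examples. We remove this supervision, or keep it for only $S\le K/2$ of the $K$ query rows. With $\Phi$ their spectral curve, the minimax risk from $n\ge K\log K$ blocks has order $\Phi(1/n)+\min\{\Phi(\infty),K\log K/n\}$, whatever the value of $S$. Bounded computation adds a further term, which reads the same curve at a new resolution:
$$
\Phi(\rho_H),\qquad \sum_i\min\{q_i,\rho_H\}^2=\frac{K^2\log_2(2H)}{n^2H},\qquad H=\max\{1,S,D\}.
$$
A learner attains this law in $O(nK^{D+1})$ operations. No predictor of degree $D$ improves on it by more than a constant factor, uniformly over the spectrum and over $n,K,S,D$. For a family of power-law sources, the $k$-part bipartite planted clique conjecture implies that our linear-time learner has the best exponent possible in polynomial time. In one such source the minimax exponent is $1/2$ and the polynomial-time exponent is $1/3$.

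## 1 Introduction

An attention head must learn which token to read and what that token predicts. Each task is easy once the other is solved. What does it cost to learn both from the labels?

Yang and Li (2026) give a source in which this question is precise. A query takes one of $K$ values, and an unknown route sends each value to one of $K$ candidate positions. The token at that position sets the law of a binary target. Token $i$ has predictive energy $q_i$. Data and memory both act through the curve $\Phi(x)=\sum_i\min\{q_i,x\}$, at resolutions $1/n$ and $\tau_B$. Their learner obtains the route from calibration blocks that display the correct position, and for fixed $K$ this stage has lower-order cost. We let $K$ grow and ask what calibration was buying.

Statistically it buys little. The route has $K\log_2K$ bits, and exhaustive search learns it at an added risk of order $K\log K/n$. That search exploits the fact that all query rows share one value table. An efficient learner cannot pool the rows well until it knows where each one points. Suppose the energy is spread equally over $d$ tokens. Uniform attention estimates the table only as accurately as a single correctly routed row would. Such an estimate starts to identify positions when the total energy reaches order $K\sqrt d/n$. For $\log^2K\ll d\ll K^2$, this is much larger than the statistical scale $(d+K\log K)/n$.

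We show that this obstacle follows a spectral law, and we determine how calibration and search reduce it.

- **A third resolution of the same curve.** With $S$ calibrated rows and a search over $D$ rows, the added risk is at most of order $\Phi(\rho_H)$, where $H=\max\{1,S,D\}$. Predictors of degree $D$ must pay this term. The two bounds agree up to constants, including their logarithms. Calibrating one row is therefore worth as much as a factor $K$ of search.
- **Computation changes the scaling exponent.** For energies $q_i\asymp i^{-(1+\chi)}$ and $K\asymp n^\alpha$, the uncalibrated exponent falls below the minimax exponent exactly when $1/(2+2\chi)<\alpha<1$. We find the amount of calibration that restores it. When logit radii decay fast enough, a reduction extends the converse to all polynomial-time learners.

## 2 Related Work

Our question joins spectral scaling laws, the training of attention, and the complexity of planted problems. Table 1 lists the closest results.

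**Spectral resource laws.** The source, the curve $\Phi$, and the data and memory terms are due to Yang and Li (2026). Their compute laws count the arithmetic of a specified network under assumed risk–cost relations. The computational term here comes from the source itself. Its $\sqrt d$ scale is familiar from minimax signal detection (Ingster and Suslina, 2003), but here it limits prediction.

**Learning where to attend.** Gradient methods provably learn causal structure and informative positions in several models (Nichani et al., 2024; Marion et al., 2024; Barnfield et al., 2025). Coser et al. (2026) exhibit attention patterns that label gradients cannot see at uniform initialization. These works analyze particular training procedures. We compare the best statistical rate with the rate available to computationally limited learners of any architecture.

**Planted structure.** Our learner adapts two ideas from planted clique: repeated enrichment of a candidate set (Dekel et al., 2014; Deshpande and Montanari, 2015) and enumeration of a small seed (Alon et al., 1998). Ding et al. (2024) obtain the resulting subexponential trade-off for sparse PCA. Our reduction starts from a conjecture of Brennan and Bresler (2020). It uses Gaussianization (Ma and Wu, 2015) and random rotation (Brennan and Bresler, 2019). Its new step manufactures calibrated rows that are consistent with a value table the reduction never sees.

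**Low-degree estimation.** Schramm and Wein (2022) developed lower bounds on low-degree estimation error. Sohn and Wein (2025) sharpened them with dual certificates; see also Fu and Sohn (2026). We use their duality. Their submatrix certificate amounts to switching latent vertices off, which is impossible here because every query row points somewhere. We construct a certificate by resampling the latent variables one at a time.

**Table 1. Closest results.**

| Study | Unknown objects | Resources | Conclusion |
|---|---|---|---|
| Yang and Li (2026) | Values; route supervised | Samples, final bits | $\Phi(1/n)+\Phi(\tau_B)$ |
| Barnfield et al. (2025) | Sparse-token signal | Samples, gradient steps | Error of a trained attention layer |
| Sohn and Wein (2025) | Homogeneous planted submatrix | Degree | Sharp estimation threshold |
| This work | Route and values; arbitrary spectrum | Samples, calibration, search or degree | Matching term $\Phi(\rho_H)$ |

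## 3 The Unknown Route: Minimax Risk and a Third Resolution

### Problem setup

**Source.** Coordinates $i$ range over a finite or countable set. They have public frequencies $0<p_i\le1/2$ summing to one, and public radii $0<R_i\le R$. The unknown logits satisfy $|\theta_i|\le R_i$. The unknown route is an arbitrary map $\pi:[K]\to[K]$, with $K\ge2$.

A block consists of a context $X=(Q,C_1,\dots,C_K)$ and a label $y\in\{\pm1\}$. The query $Q$ is uniform on $[K]$, the candidates are independent draws from $p$, and
$$
f(X):=\mathbb E[y\mid X]=u(C_{\pi(Q)}),\qquad u(i)=\tanh(\theta_i/2).
$$
The learner receives $n$ independent blocks. It also receives $\pi(1),\dots,\pi(S)$, where $0\le S\le K/2$. We call these rows *calibrated*, and we call a row–position pair $(r,s)$ a *slot*.

**Risk.** The risk of a real-valued predictor $\hat f$ is $\mathbb E\|\hat f-f\|^2$, with the norm taken over a fresh context. Clipping to $[-\tanh(R/2),\tanh(R/2)]$ cannot increase it. After clipping it is comparable to excess cross-entropy, with constants depending on $R$. Unless a power law is specified, constants in $\lesssim$ and $\asymp$ depend only on $R$.

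**Spectrum.** Write
$$
q_i=p_iR_i^2,\qquad q_{\rm tot}=\sum_iq_i,\qquad \Phi(x)=\sum_i\min\{q_i,x\},\qquad \ell_x=\log_2(2x).
$$
We use the following result of Yang and Li (2026, Theorem 3.1 and its proof). If the selected coordinate is revealed, every learner has worst-case risk $\gtrsim\Phi(1/n)$. Every learner with $2^B$ final states also has worst-case risk $\gtrsim\Phi(\tau_B)$, where $\frac12\sum_i[\log_2(q_i/\tau_B)]_+=B$. Scalar rounding to $B$ bits adds error $O(\Phi(\tau_B))$.

### 3.1 Partial Calibration Does Not Change the Minimax Rate

**Theorem 3.1 (Minimax risk with an unknown route).** For every source, every $n$, and every $0\le S\le K/2$,
$$
\inf_{\hat f}\sup_{\pi,\theta}\mathbb E\|\hat f-f\|^2\asymp
G_*:=\Phi(1/n)+\min\Big\{q_{\rm tot},\frac{K\ell_K}{n}\Big\}.
$$

The costs of the values and the route add. With unlimited computation, revealing half of the route changes only the constant.

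### 3.2 The Resolution Set by Calibration and Computation

For an integer $1\le H\le K$, define
$$
\delta_H=\frac Kn\sqrt{\frac{\ell_H}{H}},\qquad
\rho_H=\max\Big\{\rho\le\max_iq_i:\ \sum_i\min\{q_i,\rho\}^2\le\delta_H^2\Big\},
$$
$$
\boxed{\,G_H=G_*+\Phi(\rho_H).\,}
$$
Data bound the largest entry of the truncated spectrum, whereas routing bounds its Euclidean norm. In both cases the risk is the sum of its entries. Sections 4 and 5 show that $G_H$ is the law under bounded computation.

**Proposition 3.2 (Scaling exponents).** Suppose $q_i\asymp i^{-(1+\chi)}$, $K\asymp n^\alpha$ and $H\asymp n^\beta$, where $\chi>0$, $0<\alpha<1$ and $0\le\beta\le\alpha$. Up to logarithmic factors, $G_*$ is $n^{-\gamma_{\rm stat}}$ and $G_H$ is $n^{-\gamma_{\rm eff}}$, with
$$
\gamma_{\rm stat}=\min\Big\{\frac{\chi}{1+\chi},\,1-\alpha\Big\},\qquad
\gamma_{\rm eff}=\min\Big\{\gamma_{\rm stat},\,\frac{\chi(2-2\alpha+\beta)}{1+2\chi}\Big\}.
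$$
The exponents differ exactly when
$$
\beta<\beta_*:=\min\Big\{2\alpha-\frac1{1+\chi},\ \frac{1-\alpha}{\chi}\Big\}.
$$

The need for calibration is thus not monotone in the context length. It peaks at $K\asymp n^{1/(1+\chi)}$, where the number of rows equals the number of resolvable coordinates. At that point $\beta_*=\alpha$.

## 4 Learning the Route from Labels

The learner alternates between estimating values under its current attention and narrowing that attention.

**Active coordinates.** Let $\mathcal A=\{i:q_i>\max(1/n,\rho_H)\}$ and $d=|\mathcal A|$. Let $V\subset L^2(p)$ consist of the mean-zero functions that are constant outside $\mathcal A$, so that $\dim V\le d$. Write $\operatorname{cell}(i)=\{i\}$ for $i\in\mathcal A$ and $\operatorname{cell}(i)=\mathcal A^c$ otherwise. The reproducing kernel of $V$ is
$$
\kappa_i=\mathbf 1_{\operatorname{cell}(i)}/p(\operatorname{cell}(i))-1 .
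$$

**One round.** A round takes a set of slots $M$, a width $k$ and a batch size $b$. Put $g=2\lceil\log_2(K/k)\rceil+5$.

1. On $b$ fresh blocks, form the pilot $w=\sum_ty_t\sum_{s:(Q_t,s)\in M}\kappa_{C_{t,s}}$.
2. On each of $g$ fresh groups of $\lfloor b/g\rfloor$ blocks, give slot $(r,s)$ the score $\sum_t\mathbf 1\{Q_t=r\}\,y_t\,w(C_{t,s})$.
3. In each row, keep the $k$ slots with the largest median score. These slots form the next $M$.

**Schedule.** Let $J=\lceil\log_8(\ell_K/\ell_H)\rceil$. Rounds $j=1,\dots,J$ use
$$
k_j=\lceil K/(8^jH)\rceil,\qquad b_j=\lfloor 2^{-j}n/8\rfloor .
$$
Round $J+1$ uses $k=1$ and $b=\lfloor n/8\rfloor$, and returns a route $\hat\pi$. On $n'=\lfloor n/4\rfloor$ fresh blocks, compute
$$
\hat u(i)=\frac1{n'p_i}\sum_ty_t\mathbf 1\{C_{t,\hat\pi(Q_t)}=i\}\qquad(i\in\mathcal A).
$$
Clip this value to $[-\tanh(R_i/2),\tanh(R_i/2)]$, and set $\hat u=0$ outside $\mathcal A$. The output is the hard-attention head $\hat f(X)=\hat u(C_{\hat\pi(Q)})$.

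**Initialization.** Fix a search depth $0\le D\le K$ and put $H=\max\{1,S,D\}$. If $H=1$, start from all $K^2$ slots. If $H=S>1$, start from the calibrated slots. Otherwise run the procedure from each of the $K^D$ guesses for $\pi(1),\dots,\pi(D)$, and select an output by least squares on $n'$ further blocks. If $n<C_0K\ell_K$, for a large absolute constant $C_0$, output zero.

**Theorem 4.1 (Learning with calibration or search).** This learner has risk $\lesssim G_H$ for every $\pi$ and $\theta$. Given table access to $p$ and $\mathcal A$, it uses $O(nK^{D+1})$ arithmetic operations.

For $D=0$ the cost is linear in the size of the data. Each narrowing round multiplies the quality of the attended set by eight while the batch size only halves. The requirements of the rounds therefore form a convergent series, governed by the first round.

**Learned state.** The route occupies $K\lceil\log_2K\rceil$ bits, and rounding the values to $B$ bits adds $O(\Phi(\tau_B))$. For a power-law spectrum and a total budget $B\ge2K\lceil\log_2K\rceil$, the term $\Phi(\tau_B)$ can therefore be added to the bounds of Theorems 3.1, 4.1 and 5.1.

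## 5 Computational Limits and the Value of Calibration

**Low-degree predictors.** A predictor has *degree at most $D$* if, for each test context, it is a sum of square-integrable terms that each depend on the candidates of at most $D$ training blocks. Every term may depend arbitrarily on all queries, all labels and the calibration. This class contains all degree-$D$ polynomials in the one-hot encoding of the data. Degree $D$ is the customary proxy for time $n^{\tilde O(D)}$.

**Theorem 5.1 (Matching low-degree converse).** For every source, every $n$, every $0\le S\le K/2$ and every $0\le D\le K$, each predictor of degree at most $D$ satisfies
$$
\sup_{\pi,\theta}\mathbb E\|\hat f-f\|^2\gtrsim G_H,\qquad H=\max\{1,S,D\}.
$$

The theorem is unconditional and bounds prediction error directly. The hard prior has a fixed, known energy, so the bound is not a cost of adaptation.

**Polynomial-time learners.** Consider a binary matrix with $N'$ columns and with $N$ rows split into $L$ known groups of equal size. Under the null, all entries are independent and fair. Under the alternative, one uniform row is chosen in each group, $L'$ uniform columns are chosen, and their intersections are set to one. The *$k$-BPC conjecture* (Brennan and Bresler, 2020, Conjecture 2.3) concerns polynomially related $N,N'$ with $L=o(\sqrt N)$ and $L'=o(\sqrt{N'})$. It implies that no polynomial-time test has both errors tending to zero. We use real arithmetic and Gaussian sampling, and we assume that $p$ can be evaluated and sampled.

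**Theorem 5.2 (The polynomial-time exponent).** Let $p_i\asymp i^{-a}$ and $R_i^2\asymp i^{-b}$, with $a>1$ and $b\ge1/2$, and put $\chi=a+b-1$. Let $K\asymp n^\alpha$ and $1+S\asymp n^\beta$, with $0\le\beta<\alpha<1$. Under the $k$-BPC conjecture, no polynomial-time learner has worst-case risk $O(n^{-\gamma_{\rm eff}-\eta})$ for any $\eta>0$.

For example, take $p_i\asymp i^{-3/2}$, $R_i\asymp i^{-1/4}$ and $K\asymp\sqrt n$. The minimax risk has order $n^{-1/2}\log n$. Without calibration, linear time gives $n^{-1/3}$, and the conjecture rules out a better exponent in polynomial time. Calibrating $n^\beta$ rows raises the optimal efficient exponent to $(1+\beta)/3$.

## 6 Conclusion

The predictive-energy spectrum also governs the cost of finding the route. Partial calibration leaves the minimax rate unchanged, but it can improve the rate of an efficient learner by a power of $n$. Calibration and search enter through one parameter, which sets a third resolution on the curve that already describes data and memory.

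# APPENDIX

## A Discussion and Scope

**What each converse covers.** Theorem 3.1 applies to every learner. Theorem 5.1 applies to every spectrum but to a restricted class of predictors. The correspondence between degree and running time is a heuristic, and no proof below uses it. The learner of Theorem 4.1 takes medians and is not claimed to have low degree. Theorem 5.2 applies to all polynomial-time learners and is conditional.

**Open directions.** For $0\le b<1/2$, shrinking the parameter box gives Theorem 5.2 with $a-1/2$ in place of $\chi$. This still yields a polynomial gap when $\alpha$ is close to one, but it does not match Theorem 4.1. A tight reduction for constant radii remains open. So does the question of whether plain end-to-end SGD attains $G_1$.

## B Proofs for the Main Results

We prove the spectral facts first, then the upper bound, and then the three converses.

### B.1 Spectral facts

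**Lemma B.1.** Let $x=\max\{1/n,\rho_H\}$.

(a) Each of $d/n$, $\delta_H\sqrt d$ and $\sum_{i\notin\mathcal A}q_i$ is at most $\Phi(x)$, and $\Phi(x)\le G_H$.

(b) $\Phi(\rho_H)\le\Phi(1/n)+\min\{q_{\rm tot},n\delta_H^2\}$.

*Proof.* We have $\Phi(x)=dx+\sum_{i\notin\mathcal A}q_i$. If $d\ge1$, then $\rho_H<\max_iq_i$, so
$$
\delta_H^2=\sum_i\min\{q_i,\rho_H\}^2\le x\Phi(x).
$$
Hence $\delta_H^2d\le\Phi(x)^2$, which proves (a). For (b), put $a_i=\min\{q_i,\rho_H\}$ and sum the inequality $a_i\le\min\{q_i,1/n\}+na_i^2$. Also $\Phi\le q_{\rm tot}$. ∎

*Proof of Proposition 3.2.* Splitting the sums at $i=x^{-1/(1+\chi)}$ gives, for small $x$,
$$
\Phi(x)\asymp x^{\chi/(1+\chi)},\qquad \sum_i\min\{q_i,x\}^2\asymp x^{(1+2\chi)/(1+\chi)}.
$$
Thus $\Phi(\rho_H)\asymp\delta_H^{2\chi/(1+2\chi)}$. Substitute $\delta_H\asymp n^{-(1-\alpha+\beta/2)}\sqrt{\ell_H}$ and compare exponents. ∎

### B.2 Proof of Theorem 4.1

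Let $v$ be the projection of $u$ onto $V$, and put $E=\|v\|^2$. If a set of slots $M$ contains $h$ correct slots, define its *quality* as $h^2/|M|$. Each initialization has quality $H$, provided that the guess is correct when there is a search.

**Lemma B.2 (One round).** Suppose $E>0$, $b\ge g$, and $M$ has quality at least $\mathsf s>0$. In each row, the correct slot is omitted from the output with probability at most
$$
C\Big(\frac{K}{b\,\mathsf sE}+\frac{gK}{bE}+\frac{gK^2d}{b^2\,\mathsf sE^2}\Big).
$$

*Proof.* The vectors $\kappa_{C_s}$ are independent and centered, with identity covariance on $V$. Given $Q=r$, the mean of $y\kappa_{C_s}$ is $v\mathbf 1\{s=\pi(r)\}$. Since $y^2=1$, one block contributes to the pilot a vector with mean $(h/K)v$ and second moment $(|M|/K)I$. Rescaling the pilot does not affect the output, so we may write
$$
w=v+Z,\qquad \mathbb EZ=0,\qquad \operatorname{Cov}Z\preceq\eta I,\qquad \eta=\frac K{b\,\mathsf s}.
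$$
Then $\Pr\{\langle w,v\rangle<E/2\}\le4\eta/E$ and $\mathbb E\|w\|^2\le E+d\eta$.

Fix $w$ with $\langle w,v\rangle\ge E/2$. Put $b'=\lfloor b/g\rfloor\ge b/(2g)$ and $z=b'\langle w,v\rangle^2/(K\|w\|^2)$. A group score multiplied by $K/b'$ has mean $\langle w,v\rangle\mathbf 1\{s=\pi(r)\}$ and variance at most $K\|w\|^2/b'$. It deviates from its mean by at least $\langle w,v\rangle/2$ with probability at most $4/z$. For $z\ge32$, the median does so with probability at most $(16/z)^{g/2}$.

The correct slot can be omitted only if its own median deviates or at least $k$ other medians in its row deviate. By Markov's inequality and the choice of $g$, this has probability at most
$$
(1+K/k)(16/z)^{g/2}\le16/z .
$$
For every $z$, the probability is therefore at most $32/z\le128K\|w\|^2/(b'E^2)$. Averaging over $w$ proves the lemma. ∎

**Small samples.** If $n<C_0K\ell_K$, the zero predictor has risk at most $q_{\rm tot}$. This is $O(G_*)$ because $q_{\rm tot}\le R^2$. From now on assume $n\ge C_0K\ell_K$.

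**Combining the rounds.** The ratio $x/\ell_x$ is nondecreasing on the positive integers. Hence
$$
\ell_K/\ell_H\le8^J\le8\ell_K/\ell_H,\qquad 8^JH\le8K .
$$
For $j\le J$ it follows that $k_j\le9K/(8^jH)$ and $g_j\lesssim j+\ell_H$. Also $g_{J+1}\lesssim\ell_K$. Consequently
$$
\sum_{j\le J}2^jg_j+g_{J+1}\lesssim\ell_K,\qquad
\sum_{j\le J}\frac{4^jg_j}{8^{j-1}H}+\frac{g_{J+1}}{8^JH}\lesssim\frac{\ell_H}H. \tag{1}
$$
The first bound ensures that $b\ge g$ in every round. The rounds use at most $n/2$ blocks in total.

Call round $j\le J$ *successful* if it keeps at least $K/2$ correct slots. Its output then has quality at least $K/(4k_j)\ge8^jH/36$. Given success of the earlier rounds, Markov's inequality bounds its failure probability by twice the bound in Lemma B.2. Let $\epsilon$ be the fraction of rows with $\hat\pi(r)\ne\pi(r)$. For $E>0$, summing over the rounds and using (1) gives
$$
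\mathbb E\epsilon\lesssim\frac{K\ell_K}{nE}+\frac{\delta_H^2d}{E^2}.
$$
Use this bound when $E>\delta_H\sqrt d$, and use $\epsilon\le1$ otherwise. In both cases,
$$
E\cdot\mathbb E\epsilon\lesssim K\ell_K/n+\delta_H\sqrt d. \tag{2}
$$

**Values.** Put $\bar u=\sum_ip_iu(i)$ and $T=\sum_{i\notin\mathcal A}q_i$. Projection onto the functions that are constant outside $\mathcal A$ leaves a squared residual of at most $T$. Hence $\operatorname{Var}_pu\le E+T$.

Given $\hat\pi$, the unclipped $\hat u(i)$ has mean $(1-\epsilon)u(i)+\epsilon\bar u$ and variance at most $1/(n'p_i)$. Therefore
$$
\mathbb E[\|\hat u-u\|^2\mid\hat\pi]\le d/n'+\epsilon^2\operatorname{Var}_pu+T .
$$
Independence of the candidates gives
$$
\|\hat f-f\|^2\le2\|\hat u-u\|^2+4\epsilon\operatorname{Var}_pu .
$$
By (2), the inequality $E\le q_{\rm tot}$, and Lemma B.1(a), the risk is $O(G_H)$.

**Selection.** Consider $N$ fixed predictors with values in $[-1,1]$. Least squares on $n'$ fresh samples selects one whose expected error is at most twice the smallest error plus $C\ln(eN)/n'$ (Györfi et al., 2002, Theorem 7.1). For $N=K^D$ the added term is $O(K\ell_K/n)$. Every candidate also has error $O(q_{\rm tot})$, because its values are clipped. The selected predictor thus has risk $O(G_H)$.

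**Operations.** Computed through histograms, round $j$ costs $O(b_jK+g_jK^2+d)$. By (1), $d\le R^2n$ and $J+1\le K$, one run costs $O(nK)$. ∎

### B.3 Proof of Theorem 3.1

For the upper bound, take $D=K$ in Theorem 4.1. Since $n\delta_K^2=K\ell_K/n$, Lemma B.1(b) gives $G_K\le2G_*$.

For the value term, fix $\pi\equiv1$. A learner who sees only selected coordinates and labels can simulate the queries and distractors. It can then run $\hat f$ and average the output over the test query and test distractors. Averaging does not increase the error, so the bound $\Phi(1/n)$ of Yang and Li applies.

For the route term, assign independent signs to the numbers $\frac12\tanh(R_i/2)$. The expected $p$-variance of the resulting table is
$$
\tfrac14\sum_ip_i(1-p_i)\tanh^2(R_i/2)\gtrsim q_{\rm tot}.
$$
After choosing the signs and rescaling, we obtain an admissible $u$ with $|u|\le1/2$ and $\operatorname{Var}_pu=\Delta:=c\min\{q_{\rm tot},K\ell_K/n\}$. Reveal this $u$, and draw the uncalibrated routes independently and uniformly.

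Fix an uncalibrated row $r$, and let $\varpi$ be the posterior law of $\pi(r)$. The functions $u(C_s)-\bar u$ are orthogonal, so the Bayes error in this row is
$$
\Delta\,\mathbb E\Big[1-\sum_s\varpi_s^2\Big]\ge\Delta\big(1-\mathbb E\max_s\varpi_s\big).
$$
Compare the labels of this row with independent labels of mean $\bar u$, and bound KL divergence by $\chi^2$ divergence. This gives
$$
I(\pi(r);\text{data})\le\frac nK\cdot\frac{\Delta}{1-\bar u^2}\le\frac43c\,\ell_K .
$$
If $\mathbb E\max_s\varpi_s\ge3/4$, data processing would make this information at least $\mathrm{kl}(3/4,1/K)\gtrsim\ell_K$. That is impossible for small $c$. At least half of the rows therefore have error at least $\Delta/4$. ∎

### B.4 Proof of Theorem 5.1

Write $\Psi=\Phi(\rho_H)$, $\delta=\delta_H$ and $m=n/K$. By Theorem 3.1 it suffices to prove a lower bound of order $\Psi$. If $K<42^2$, then $\Psi\lesssim G_*$ by Lemma B.1(b). The same holds if $\Psi\le8\ell_K/m$. We therefore assume $K\ge42^2$ and $\Psi>8\ell_K/m\ge8\delta$.

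**Step 1: the prior.** Put $a_i=\min\{q_i,\rho_H\}$. Since $\sum_ia_i^2\le\delta^2$, the coordinates with $a_i>2\delta^2/\Psi$ carry at most $\Psi/2$. Choose a finite set of the remaining coordinates that carries at least $\Psi/3$. On this set, $a_i\le\Psi/32$ and $ma_i\le1/(4H)$.

Let $\alpha_i=c\sqrt{a_i/p_i}$, where $c=c(R)$ is small enough that $\alpha_i\le\frac12\tanh(R_i/2)$. Order the chosen coordinates by decreasing $p_i\alpha_i$. Pair consecutive coordinates, starting either from the first or from the second. For a pair $j=(i,i')$, with $i'$ the later member, define
$$
\psi_j(i')=\alpha_{i'},\qquad \psi_j(i)=-p_{i'}\alpha_{i'}/p_i,
$$
and set $\psi_j=0$ elsewhere. Then $\psi_j$ is centered and $|\psi_j(i)|\le\alpha_i$. Its energy $E_j=\|\psi_j\|^2$ lies between $c^2a_{i'}$ and $c^2(a_i+a_{i'})$.

Every coordinate except the first is a later member in one of the two pairings. Hence one pairing has $\sum_jE_j\ge c^2\Psi/7$, and we use it. Put $x_j=64mE_j$. Since $m^2\delta^2=\ell_H/H$, a small enough $c$ ensures
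$$
9Hx_j\le1,\qquad \Lambda:=\exp\Big(18H\sum_jx_j^2\Big)\le\sqrt{2H}. \tag{3}
$$
Let $u=\sum_j\xi_j\psi_j$, with independent uniform signs $\xi_j$. Let $\pi(r)=1$ for $r\le S$, and let the other routes be independent and uniform. Write $\omega=(\pi,\xi)$.

**Step 2: a multilinear representation.** The *vertices* are the pairs $j$ and the uncalibrated rows. Each vertex carries one independent component of $\omega$. An *edge* is a tuple $o=(t,r,s,j)$ consisting of a block, a row, a position and a pair, with $s=1$ if $r\le S$. Its endpoints are $j$ and $r$ when $r>S$, and only $j$ otherwise. Define
$$
\chi_o=y_t\mathbf 1\{Q_t=r\}\psi_j(C_{t,s}),\qquad z_o(\omega)=\mathbf 1\{\pi(r)=s\}\,\xi_j .
$$
Let $\nu$ be the law of the data when $u=0$. Under $\nu$, the functions $\chi_o$ of one block are centered and orthogonal, with squared norms $E_j/K$. Given $\omega$, block $t$ has density $L_t(z(\omega))\ge1/2$ relative to $\nu$, where
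$$
L_t(z)=1+\sum_{o\text{ in block }t}z_o\chi_o .
$$

Let $\hat F$ be a statistic of degree at most $D$, and put $F(z)=\int\hat F\prod_tL_t(z)\,d\nu$. This polynomial is multilinear. For an edge set $A$, its derivative $\partial_AF$ vanishes if two edges of $A$ share a block. Otherwise, with $T(A)$ the set of blocks of $A$,
$$
\partial_AF(z)=\int\hat F\prod_{o\in A}\chi_o\prod_{t\notin T(A)}L_t(z)\,d\nu . \tag{4}
$$
This also vanishes when $|A|>D$. Indeed, each term of $\hat F$ then ignores the candidates of some block in $T(A)$, and $\psi_j$ is centered.

Fix $r_0>S$, $s_0$ and $j_0$. We bound the error in estimating $\zeta=\mathbf 1\{\pi(r_0)=s_0\}\xi_{j_0}$. Call $r_0$ and $j_0$ the *roots*. The vertices of an edge set $A$ are the roots together with the endpoints of its edges. Let $k(A)$ be the number of row vertices among them.

**Step 3: resampling.**

**Lemma B.3.** There are coefficients $c_A(\omega)$, not depending on $F$, such that
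$$
\mathbb E[\zeta F(z(\omega))]=\sum_A\mathbb E\big[c_A(\omega)\,\partial_AF(z(\omega))\big],\qquad
|c_A|\le4^{|A|}K^{-k(A)} .
$$
Moreover, $c_A(\omega)=0$ unless all of the following hold.

1. Every vertex of $A$ is connected to a root.
2. Every pair vertex other than $j_0$ meets at least two edges.
3. Each row vertex $r$ has a position $s_r$, with $s_{r_0}=s_0$, such that all edges at $r$ use position $s_r$ or $\pi(r)$.

*Proof.* Let $\omega'$ be an independent copy of $\omega$. Let $\omega^v$ denote $\omega$ with its component at vertex $v$ replaced by $\omega'_v$. We maintain a sum of terms
$$
\mathbb E\big[\Gamma(\omega,\omega')\,\partial_AF(z(\omega))\big].
$$
Each term has a set of *processed* vertices, and $\Gamma$ depends on $\omega'$ only at those vertices. Initially $\Gamma=\zeta$, $A$ is empty, and no vertex is processed.

If $A$ has an unprocessed vertex, let $v$ be the first one in a fixed order. The integrand does not involve $\omega'_v$, so replacing $\omega$ by $\omega^v$ throughout preserves its expectation. Then expand
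$$
\partial_AF(z(\omega^v))=\sum_{A'}\ \prod_{o\in A'}\big(z_o(\omega^v)-z_o(\omega)\big)\ \partial_{A\cup A'}F(z(\omega)),
$$
where $A'$ ranges over the sets of edges at $v$ that are disjoint from $A$. Mark $v$ as processed in each new term. There are finitely many vertices, so the procedure stops.

Let $c_A$ be the sum of $\mathbb E_{\omega'}\Gamma$ over the final terms with edge set $A$. Property 1 holds by construction. A final term is determined by recording, for each edge, the endpoint at which it was added. Hence at most $2^{|A|}$ final terms have edge set $A$.

In a final term, $\Gamma$ is a product over vertices of functions of $(\omega_v,\omega'_v)$. The *value* of an edge is $\xi_j$ at its pair and $\mathbf 1\{\pi(r)=s\}$ at its row. An edge at $v$ contributes to the factor of $v$:

- its primed value, if it was added before $v$ was processed;
- its primed value minus its unprimed value, if it was added while $v$ was processed;
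- its unprimed value, if it was added later.

Every vertex has at least one purely primed factor. For a root this comes from $\zeta$. For any other vertex it comes from the edge that first reached it.

The factor of row $r$ thus contains some indicator $\mathbf 1\{\pi'(r)=s_r\}$, and its remaining factors lie in $\{0,\pm1\}$. Its average over $\pi'(r)$ has absolute value at most $1/K$, and it vanishes unless property 3 holds. The factor of a pair is at most $2^{\deg j}$ in absolute value. For a non-root pair of degree one it equals $\xi'_j$, which averages to zero. Multiplying these bounds proves the lemma. ∎

**Step 4: the certificate.** Define
$$
h=\sum_Ac_A(\omega)\,\frac{\prod_{o\in A}\chi_o}{\prod_{t\in T(A)}L_t(z(\omega))},
$$
where $A$ ranges over the sets of at most $D$ edges lying in distinct blocks. By (4) and Lemma B.3, $\mathbb E[\hat Fh]=\mathbb E[\hat F\zeta]$.

Given $\omega$, each ratio $\chi_o/L_t$ is centered, so terms with different block sets are orthogonal. Within one block set, use $L_t\ge1/2$ and orthogonality under $\nu$. This gives
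$$
\mathbb E[h^2\mid\omega]\le\sum_Ac_A^2\prod_{o\in A}\frac{2E_{j(o)}}K
\le\sum_AK^{-2k(A)}\prod_{o\in A}\frac{32E_{j(o)}}K, \tag{5}
$$
where the last sum is restricted by properties 1–3 and by $|A|\le D$.

Fix $k=k(A)$, so that $k\le D+1\le2H$. There are at most $K^{2(k-1)}/(k-1)!$ choices of the non-root rows and their positions $s_r$. Fix such a choice, and give each edge at pair $j$ the weight $32E_j/K$. At most $2nk$ edges from $j$ to the chosen rows are allowed, and their total weight is at most $kx_j$. The calibrated edges at $j$ have total weight at most $Hx_j$.

Let $d_j$ count the edges of $A$ from $j$ to uncalibrated rows. Each non-root pair in $A$ has $d_j\ge1$. Joining the two roots by an extra edge makes the graph connected. Counting edges therefore gives
$$
d_{j_0}+\sum_{j\ne j_0\text{ in }A}(d_j-1)\ge k-1 .
$$
Put $\lambda=8H/k\ge1$. We may multiply each summand in (5) by
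$$
\lambda^{-(k-1)}\lambda^{d_{j_0}}\prod_{j\ne j_0\text{ in }A}\lambda^{d_j-1}\ge1 .
$$
Now drop the connectivity and size constraints, so that the sum factorizes over pairs. The root pair contributes at most $\exp(\lambda kx_{j_0}+Hx_{j_0})=e^{9Hx_{j_0}}\le e$. Any other pair is either absent, or has one edge to a chosen row and at least one further edge. By (3), it contributes at most
$$
1+kx_j(e^{9Hx_j}-1)\le\exp(18Hkx_j^2).
$$
Use $k^{k-1}/(k-1)!\le e^k$ and $e\Lambda/(8H)\le1/2$. We obtain
$$
\mathbb Eh^2\le\frac e{K^2}\sum_{k\ge1}\frac{\Lambda^k}{(k-1)!}\Big(\frac k{8H}\Big)^{k-1}
\le\frac{2e^2\Lambda}{K^2}\le\frac{21}{K^{3/2}}\le\frac1{2K}.
$$
Since $\mathbb E\zeta^2=1/K$,
$$
\mathbb E(\hat F-\zeta)^2=\mathbb E(\hat F-h)^2-\mathbb Eh^2+\frac1K\ge\frac1{2K}. \tag{6}
$$

**Step 5: prediction.** As functions of the test context, the functions $\mathbf 1\{Q=r\}\psi_j(C_s)$ are orthogonal, with squared norms $E_j/K$. The coefficients of $f$ along them are $\mathbf 1\{\pi(r)=s\}\xi_j$. We may assume that $\hat f$ has finite risk. Its coefficients are then statistics of degree at most $D$. Bessel's inequality and (6) give
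$$
\mathbb E\|\hat f-f\|^2\ge\sum_{r>S}\sum_{s,j}\frac{E_j}K\cdot\frac1{2K}\ge\frac14\sum_jE_j\ge\frac{c^2}{28}\Psi .\qquad∎
$$

### B.5 Proof of Theorem 5.2

If $\gamma_{\rm eff}=\gamma_{\rm stat}$, Theorem 3.1 suffices. Otherwise, suppose that a polynomial-time learner has the stated risk. Put
$$
d=\lceil n^{\gamma_{\rm eff}/\chi}\rceil,\qquad W=\lceil n^{\min\{\eta,\alpha\}/7}\rceil,\qquad
\lambda=\frac nKd^{-a},\qquad \sigma^2=d^{-b}W^{-4}.
$$
Then $d^{\chi+1/2}\asymp(n/K)\sqrt{1+S}$ and $(n/K)d^{-\chi}\to\infty$. Together with $b\ge1/2$, these relations give
$$
\lambda\sigma^2\asymp\frac{W^{-4}}{\sqrt{d(1+S)}},\qquad
\sigma^2\sqrt d\le W^{-4},\qquad \lambda d\gtrsim1,\qquad(1+S)\lambda\gtrsim1 . \tag{7}
$$
Take a $k$-BPC instance with $L=\lceil K/W\rceil$ groups of $K$ rows, with $N'=Wd$, and with $L'=\lceil\sqrt d\rceil$. These parameters lie in the conjectured hard range. For a matrix row, let $\iota\in\{0,1\}$ indicate whether it is planted.

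**Step 1: Gaussian rows.** Let $\varphi_\mu$ be the density of $N(\mu,1)$. Replace each entry one by a draw from $\varphi_\mu$. Replace each entry zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling. The negative part of $2\varphi_0-\varphi_\mu$ has mass $e^{-\Omega(1/\mu^2)}$. For $\mu=c/\sqrt{\log n}$ with small $c$, the whole matrix is therefore within $o(1)$ in total variation of independent rows $N(\iota\mu\mathbf 1_P,I_{N'})$, where $P$ is the planted column set.

Let $U$ be the component of a row along the normalized all-ones vector. Apply one common Haar rotation to the orthogonal complement, and let $G$ consist of its first $d$ coordinates. Given the planted sets and the rotation, we have independently
$$
U\sim N(\iota h,1),\qquad G\sim N(\iota\tau\zeta,I_d),\qquad
h^2\asymp\frac1{W\log n},\qquad \tau^2\asymp\frac1{W\sqrt d\log n}.
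$$
Here $h=\mu L'/\sqrt{N'}$ and $\tau^2=\mu^2L'(1-L'/N')/(N'-1)$ are known. The vector $\zeta$ consists of $d$ coordinates of a uniform point on the sphere of radius $\sqrt{N'-1}$ in $\mathbb R^{N'-1}$. It is common to all rows and independent of which rows are planted. Its law is within $O(d/N')=o(1)$ of $N(0,I_d)$ in total variation (Diaconis and Freedman, 1987), so we treat it as standard Gaussian.

**Step 2: from Gaussians to tokens.** Label the coordinates $2d<i\le4d$ as $(j,\pm)$ with $j\in[d]$. Let $p_*\asymp d^{-a}$ be their smallest frequency. Draw $2n$ contexts with independent fair labels. If a candidate equals $(j,\pm)$, declare it *active of type $j$* with probability $p_*/p_{(j,\pm)}$. Each active candidate will be assigned a real number $Z$ and replaced by $(j,\,y\operatorname{sign}Z)$.

Suppose that these numbers are independent, with law $N(v_j,1)$ at routed positions and $N(0,1)$ elsewhere. A block then has density $1+y\,u(C_{\pi(Q)})$ relative to the law with independent fair labels, where
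$$
u(j,\pm)=\pm\frac{p_*}{p_{(j,\pm)}}\operatorname{erf}(v_j/\sqrt2)
$$
and $u=0$ on all other coordinates. This is exactly the source law. If $v\sim N(0,\sigma^2I_d)$, then with probability $1-o(1)$ we have $\max_j|v_j|\le\sigma\log n$ and $\sum_jv_j^2\asymp d\sigma^2$. On this event $u$ is admissible and
$$
\|u\|^2\asymp d^{-\chi}W^{-4}. \tag{8}
$$

**Step 3: calibrated rows.** Set $\pi(r)=1$ for $r\le S$. Generate the numbers $Z$ in these rows from an auxiliary vector $v^0\sim N(0,\sigma^2I_d)$, and then discard $v^0$. Given these numbers, the coordinates of $v^0$ are independent, with computable laws $N(\bar v_j,\sigma_j^2)$ and $\sigma_j\le\sigma$. Under the alternative, define
$$
v_j=\bar v_j+\sigma_j\zeta_j .
$$
The reduction does not know $v$. However, the joint law of $v$ and the calibrated data is the same as that of $v^0$ and those data.

Let $N_j$ count the routed active candidates of type $j$ in calibrated rows. It is binomial with mean $O(S\lambda)$. Given $N_j$, the variable $\bar v_j$ is centered Gaussian with variance at most $N_j\sigma^4$. By (7) and a union bound, with probability $1-o(1)$,
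$$
\max_j\bar v_j^2\lesssim(1+S)\lambda\sigma^4\log^2n .
$$

**Step 4: uncalibrated rows.** Assign each uncalibrated query to one group of the matrix, with at most $W$ queries per group. Position $s$ of that query is served by row $s$ of its group. Under the alternative, the planted row of the group defines the route.

Suppose that a matrix row serves active candidates of types $j_1,\dots,j_M$. Define the linear map
$$
\mathcal T(U,G)=\Big(\frac{\bar v_{j_l}}hU+\frac{\sigma_{j_l}}\tau G_{j_l}\Big)_{l\le M}.
$$
Its output has mean $\iota(v_{j_l})_{l\le M}$. By binomial tail bounds and (7), with probability $1-o(1)$ every matrix row has $M\lesssim W\lambda d\log n$ and serves each type $O(W\lambda+\log n)$ times. Using (7) again,
$$
\|\mathcal T\|_{\rm op}^2\lesssim\frac{M\max_j\bar v_j^2}{h^2}+(W\lambda+\log n)\frac{\sigma^2}{\tau^2}
\lesssim\frac{\log^4n}{W^6}+\frac{\log^2n}{W^2}=o(1).
$$
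Stop if some $\mathcal T$ has norm greater than one, which happens with probability $o(1)$. Otherwise add independent noise $N(0,I-\mathcal T\mathcal T^\top)$ to each output. The result has law $N(\iota(v_{j_l})_l,I)$, and we use it for the numbers $Z$.

Under the alternative, the $2n$ blocks now follow the source of Step 2, up to total variation $o(1)$. Under the null, all uncalibrated numbers $Z$ are independent standard Gaussians. The labels of the uncalibrated blocks are then independent fair signs, and they are independent of all contexts and of the calibrated blocks.

**Step 5: the test.** Train the learner on the first $n$ blocks, and clip its output to $[-1,1]$. Summing over the remaining blocks with $Q_t>S$, declare the matrix planted if
$$
\sum_ty_t\hat f(X_t)>W\Big(\sum_t\hat f(X_t)^2\Big)^{1/2}.
$$
Under the null, Chebyshev's inequality bounds the probability of this event by $W^{-2}+o(1)$.

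Under the alternative, the learner has risk $O(d^{-\chi}W^{-7})$. By (8) and Markov's inequality, $\|\hat f-f\|^2=o(\|u\|^2)$ with probability $1-o(1)$. Given such an $\hat f$, both sums have mean $(1+o(1))\mathcal E$ and variance $O(\mathcal E)$, where
$$
\mathcal E=n(1-S/K)\|u\|^2\gtrsim KW^{-4}\gtrsim W^3 .
$$
Since $\sqrt{\mathcal E}\gg W$, the test declares the matrix planted with probability $1-o(1)$. It runs in polynomial time, which contradicts the conjecture. ∎
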